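\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily\LARGE A Short Proof of the Consistency of\\ General Fair Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the risk and fairness bounds of Oneto, Donini and Pontil for empirical risk minimization under a general fairness constraint.
We derive both bounds, with smaller constants, from one union bound and one triangle inequality.
We then examine a mismatch in the original statement, whose empirical constraint is set at a different confidence level from the one its proof requires.
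A counterexample shows that in general this level has to be corrected.
For the usual concentration bounds, however, we prove that the theorem also holds at the printed level.
\end{abstract}

\section{Introduction}
A common way to make a learning method fair is to require that its errors be similar across sensitive groups, see e.g.~\cite{hardt,woodworth,agarwal,donini}.
Since the requirement can only be imposed on the training set, one needs to know that the resulting model remains accurate and fair on new data.
Oneto, Donini and Pontil~\cite[Theorem~3.5]{odp} give such a guarantee for General Fair Empirical Risk Minimization (G-FERM), in which the output is discretized into $K$ intervals and the sensitive attribute into $Q$ intervals.

Their proof follows the shape of the constraint, which compares groups in pairs, and it treats risk and fairness by separate probabilistic arguments.
Yet only $KQ+1$ samples are involved: the training set and its restrictions to the $KQ$ cells of the discretization.
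Once these samples are representative, both bounds follow deterministically.

{\bf Contributions.}
First, we turn this observation into a proof of a few lines (Theorem~\ref{thm:main}), which lowers the confidence factor from $4KQ^2+2$ to $KQ+1$.
The underlying principle is classical and is shared with the original proof; the simplification lies in the steps that are removed.
Second, we clarify the statement.
The tolerance in~\cite{odp} is printed at confidence level $\delta$, whereas the argument given there needs the level $\delta/(4KQ^2+2)$.
Theorem~\ref{thm:main} contains the statement so corrected in full generality.
We show that the uncorrected one is false in general (Proposition~\ref{prop:false}), and true for every monotone deviation bound that dominates Hoeffding's (Proposition~\ref{prop:true}).

{\bf Paper Organization.}
Section~\ref{sec:2} reviews earlier arguments.
Section~\ref{sec:3} contains the setting and the complete proof.
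Section~\ref{sec:4}, which that proof does not use, deals with the printed tolerance, and Section~\ref{sec:5} concludes.

\section{Related works}
\label{sec:2}
The idea of relaxing an empirical constraint just enough to keep the population optimum feasible comes from Neyman--Pearson classification, where it was used by Cannon et al.~\cite{cannon} and developed by Scott and Nowak~\cite{scott}.
We use it too.

In algorithmic fairness, the closest results are~\cite[Theorem~3.5]{odp} and its two-group predecessor~\cite[Theorem~1]{donini}; see also the survey~\cite{chiappa}.
In~\cite{donini} the tolerance and the bounds share the same confidence level, in agreement with our correction.
Conditioning on group membership to handle random group sizes appears in Woodworth et al.~\cite[Lemma~2]{woodworth} and Agarwal et al.~\cite[Lemma~6]{agarwal}.
Woodworth et al.\ also exploit the fact that feasibility of the optimum needs concentration for one function only.
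We borrow this observation in Section~\ref{sec:4}, where a standard use of Jensen's inequality replaces the union bound over groups.

Other guarantees for constrained or fair learning rest on Lagrangian duality~\cite{chamon} or PAC-Bayesian analysis~\cite{bastian}.
They concern different estimators, and their tools are not needed here.

\section{Learning with Fairness Constraints}
\label{sec:3}
We recall the framework of~\cite{odp} in Sections~\ref{sec:3.1} and~\ref{sec:3.2}, and prove the bounds in Section~\ref{sec:3.3}.

\subsection{Setting}
\label{sec:3.1}
The data are $n$ independent points $(\boldsymbol{x}_i,s_i,y_i)$ with common law $\mu$ on $\mathcal{X}\times\mathcal{S}\times\mathcal{Y}$.
A model $f\in\mathcal{F}$ is a real function of $\boldsymbol{z}$, which stands for either $\boldsymbol{x}$ or $(\boldsymbol{x},s)$.
Thresholds $t_1<\dots<t_{K+1}$ and $\sigma_1<\dots<\sigma_{Q+1}$ determine the \emph{cells}
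\[
C_{k,q}=\{(\boldsymbol{x},s,y): y\in[t_k,t_{k+1}),\ s\in[\sigma_q,\sigma_{q+1})\},
\quad 1\le k\le K,\ 1\le q\le Q.
\]
Each cell has positive probability, so that conditioning on it makes sense, and $n_{k,q}$ is the number of data points in it.
Given losses $\ell,\ell_1,\dots,\ell_K$, put
\[
L(f)=\mathbb{E}[\ell(f(\boldsymbol{z}),y)],\qquad
L^{k,q}(f)=\mathbb{E}[\ell_k(f(\boldsymbol{z}),y)\mid C_{k,q}].
\]
We write $\hat L(f)$ and $\hat L^{k,q}(f)$ for the corresponding averages over all the data and over the data in $C_{k,q}$.
An average over an empty cell is set to zero.
As usual, the events considered are assumed measurable.

\subsection{General Fair Empirical Risk Minimization}
\label{sec:3.2}
\begin{definition}
The \emph{unfairness} of a model $f$ is
\[
G(f)=\sum_{k=1}^K\sum_{p,q=1}^Q\big|L^{k,p}(f)-L^{k,q}(f)\big|.
\]
Its \emph{empirical unfairness} $\hat G(f)$ is the same expression with $\hat L$ in place of $L$.
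\end{definition}

Fix $\epsilon\ge0$ and a tolerance $\hat\epsilon$, which may depend on the data.
Throughout, $f^*$ and $\hat f$ are arbitrary solutions of, respectively,
\begin{align}
&\min\{L(f): f\in\mathcal{F},\ G(f)\le\epsilon\},\label{eq:pop}\\
&\min\{\hat L(f): f\in\mathcal{F},\ \hat G(f)\le\hat\epsilon\}.\label{eq:emp}
\end{align}
Problem~\eqref{eq:emp} is G-FERM.

\subsection{Statistical Analysis}
\label{sec:3.3}
The hypothesis of~\cite{odp} is that $\mathcal{F}$ is \emph{learnable} with a deviation bound $B$.
That is, for every data distribution, every $\eta\in(0,1)$, every $m\ge1$ and each loss $h\in\{\ell,\ell_1,\dots,\ell_K\}$, an i.i.d.\ sample of size $m$ satisfies
\begin{equation}
\sup_{f\in\mathcal{F}}\Big|\mathbb{E}[h(f(\boldsymbol{z}),y)]-\frac1m\sum_{i=1}^m h(f(\boldsymbol{z}_i),y_i)\Big|\le B(\eta,m)
\label{eq:uc}
\end{equation}
with probability at least $1-\eta$, and $B(\eta,m)\to0$ as $m\to\infty$.\footnote{In~\cite{odp} the hypothesis is written for $\ell$ and applied also to the $\ell_k$. It is needed for them, since otherwise one could take $\ell=0$ and $B=0$. We also read the $f$ in the fairness bound of~\cite{odp} as $\hat f$, as the discussion there does.}
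We omit the dependence of $B$ on $\mathcal{F}$, and set $B(\eta,0)=\infty$ and $0\cdot\infty=0$.
The slack used in~\cite{odp} is
\[
T(\eta)=\sum_{k=1}^K\sum_{q,q'=1}^Q\sum_{p\in\{q,q'\}}B(\eta,n_{k,p}).
\]
It counts each cell $2Q-1$ times, or $2Q$ times if $\{q,q\}$ is read as having two members.
Everything below holds under both readings.

\begin{theorem}
\label{thm:main}
Let $\mathcal{F}$ be learnable, let $\eta\in(0,1)$ and put $r=2(Q-1)\sum_{k,q}B(\eta,n_{k,q})$.
If $\hat\epsilon\ge\epsilon+r$, then with probability at least $1-(KQ+1)\eta$,
\begin{equation}
L(\hat f)-L(f^*)\le2B(\eta,n)\quad\text{and}\quad G(\hat f)\le\hat\epsilon+r.
\label{eq:general}
\end{equation}
In particular, if $\delta\in(0,1)$, $\eta=\delta/(4KQ^2+2)$ and $\hat\epsilon=\epsilon+T(\eta)$, then with probability at least $1-\delta$,
\begin{equation}
L(\hat f)-L(f^*)\le2B(\eta,n)\quad\text{and}\quad G(\hat f)\le\epsilon+2T(\eta).
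\label{eq:odp}
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal{E}$ be the event that $|L-\hat L|\le b:=B(\eta,n)$ on $\mathcal{F}$, and that $|L^{k,q}-\hat L^{k,q}|\le B(\eta,n_{k,q})$ on $\mathcal{F}$ for every cell.
Given which indices fall in $C_{k,q}$, the corresponding points are i.i.d.\ with law $\mu(\cdot\mid C_{k,q})$.
So Eq.~\eqref{eq:uc} applies to each of these $KQ+1$ requirements, and $\mathbb{P}(\mathcal{E})\ge1-(KQ+1)\eta$.

A cell occurs in $2(Q-1)$ of the terms of $G$ with $p\ne q$, so the triangle inequality gives
\begin{equation}
|G(f)-\hat G(f)|\le2(Q-1)\sum_{k,q}\big|L^{k,q}(f)-\hat L^{k,q}(f)\big|.
\label{eq:tri}
\end{equation}
On $\mathcal{E}$ this is at most $r$.
Hence $G(\hat f)\le\hat\epsilon+r$ and $\hat G(f^*)\le\epsilon+r\le\hat\epsilon$.
The latter makes $f^*$ feasible in Problem~\eqref{eq:emp}, so
\[
L(\hat f)\le\hat L(\hat f)+b\le\hat L(f^*)+b\le L(f^*)+2b.
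\]
The special case follows from $r\le T(\eta)$ and $KQ+1\le4KQ^2+2$.
\end{proof}

The inequalities~\eqref{eq:odp} are those of~\cite[Theorem~3.5]{odp}.
Every $n_{k,q}$ tends to infinity almost surely, so their right-hand sides tend to $0$ and $\epsilon$.
This is the consistency of G-FERM in risk and in fairness.

\begin{remark}
The proof in~\cite{odp} takes a union bound over $2KQ^2$ events indexed by pairs of groups and deduces an inclusion between the two feasible sets.
It then decomposes the excess risk, and leaves the fairness bound to a further union bound.
Above, each sample is examined once, only $f^*$ is checked for feasibility, and the fairness bound is Eq.~\eqref{eq:tri} evaluated at $\hat f$.
The randomness of the $n_{k,q}$, which~\cite{odp} does not discuss, is also accounted for.
\end{remark}

\section{G-FERM with the Printed Tolerance}
\label{sec:4}
In this section $\eta=\delta/(4KQ^2+2)$.
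As printed, \cite[Theorem~3.5]{odp} asserts that Eq.~\eqref{eq:odp} holds with probability at least $1-\delta$ for the tolerance
\[
\hat\epsilon=\epsilon+T(\delta).
\]
For this tolerance, the argument in~\cite{odp} makes $f^*$ feasible only with probability at least $1-2KQ^2\delta$.
We first show that no argument can close the gap for an arbitrary $B$.

\begin{proposition}
\label{prop:false}
Let $\delta=2/3$ and $\hat\epsilon=\epsilon+T(\delta)$.
For every $\alpha>0$ there is an instance in which $\mathcal{F}$ is learnable, $B$ is nonincreasing in its first argument, and Eq.~\eqref{eq:odp} holds with probability less than $\alpha$ for all large $n$.
\end{proposition}

\begin{proof}
Take $K=1$, $\epsilon=0$, and $\mu$ uniform on $\mathcal{X}\times\mathcal{S}\times\mathcal{Y}=\{0,1\}\times\{1,\dots,Q\}\times\{0\}$, with one cell for each value of $s$.
Let $\ell=\ell_1$ be the absolute loss and let $\mathcal{F}$ consist of $f_0(x)=x$ and $f_1(x)=1$.
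Both models have zero unfairness and their risks are $1/2$ and $1$, so $f^*=f_0$.

Under any distribution, the left-hand side of Eq.~\eqref{eq:uc} is the absolute deviation $D$ of an average of $m$ i.i.d.\ Bernoulli variables from its mean.
Let $v\le1/4$ be their variance.
If $v\le1/24$, Chebyshev's inequality gives $\mathbb{P}\{D>1/(4\sqrt m)\}\le16v\le2/3$.
If $v>1/24$, we use the Berry--Esseen theorem~\cite[Section~XVI.5]{feller}: the distribution function of the standardized average is within $C/\sqrt{mv}$ of that of a standard normal $Z$, with $C$ absolute.
The same probability is then at most $\mathbb{P}\{|Z|>1/2\}+2C\sqrt{24/m}$.
As $\mathbb{P}\{|Z|>1/2\}<0.62$, this is below $2/3$ once $m$ reaches an absolute constant $m_0$.
Together with Hoeffding's inequality $\mathbb{P}\{D>t\}\le2e^{-2mt^2}$~\cite{hoeffding}, this shows that
\[
B(\gamma,m)=
\begin{cases}
1/(4\sqrt m)&\text{if }\gamma\ge2/3\text{ and }m\ge m_0,\\
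\sqrt{\ln(2/\gamma)/(2m)}&\text{otherwise}
\end{cases}
\]
is a valid deviation bound. It is nonincreasing in $\gamma$.

Let $n\to\infty$.
Since $n_{1,q}/n\to1/Q$, the quantity $2\sqrt{n/Q}\,\hat\epsilon$ converges almost surely to a constant not exceeding $Q^2$.
By the central limit theorem, $2\sqrt{n/Q}\,\hat G(f_0)$ converges in law to $U=\sum_{p,q}|Z_p-Z_q|$, with $Z_1,\dots,Z_Q$ independent standard normals.
The mean of $U$ is $2Q(Q-1)/\sqrt\pi$, and its variance is $O(Q^3)$ because terms with disjoint indices are independent.
Since $2/\sqrt\pi>1$, Chebyshev's inequality yields
\[
\limsup_{n\to\infty}\mathbb{P}\{\hat G(f_0)\le\hat\epsilon\}\le\mathbb{P}\{U\le Q^2\}=O(1/Q),
\]
which is less than $\alpha$ for large $Q$.
The model $f_1$ is always feasible.
So whenever $f_0$ is not, $\hat f=f_1$ and the excess risk is $1/2$, while $2B(\eta,n)\to0$.
\end{proof}

The example needs a bound sharper than Hoeffding's.
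The usual two-sided Rademacher bound for a loss with range of length $R$ is not of this kind: it is a nonnegative complexity term plus $R\sqrt{\ln(2/\delta)/(2m)}$, see e.g.~\cite[Chapter~26]{shalev}.
For such bounds the printed statement is true.

\begin{proposition}
\label{prop:true}
Let $\mathcal{F}$ be learnable, with $B$ nonincreasing in its first argument, and let $\delta\in(0,1)$.
Suppose that each $\ell_k(f^*(\boldsymbol{z}),y)$ takes values in an interval of length $R>0$, and that $B(\delta,m)\ge R\sqrt{\ln(2/\delta)/(2m)}$ for all $m\ge1$.
Then, for $\hat\epsilon=\epsilon+T(\delta)$, Eq.~\eqref{eq:odp} holds with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} gives Eq.~\eqref{eq:general} whenever $\mathcal{E}$ occurs and $f^*$ is feasible.
This implies Eq.~\eqref{eq:odp}, because $T(\delta)+r\le2T(\eta)$.
As $\mathbb{P}(\mathcal{E}^c)\le(KQ+1)\eta\le\delta/(2Q)$, it suffices to show that $f^*$ is infeasible with probability at most $\delta-\delta/(2Q)$.

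Condition on which indices fall in each cell $c=(k,q)$.
If $Q=1$ or some cell is empty, $f^*$ is feasible.
Otherwise put
\[
d_c=\hat L^{c}(f^*)-L^{c}(f^*),\qquad w_c=\frac{R}{2\sqrt{n_c}},\qquad W=\frac{\sum_c|d_c|}{\sum_c w_c}.
\]
Hoeffding's lemma~\cite{hoeffding} states that $\mathbb{E}e^{\lambda X}\le e^{\lambda^2R^2/8}$ for all real $\lambda$ if $X$ is centered and lies in an interval of length $R$.
By independence, $\mathbb{E}e^{\pm\lambda d_c/w_c}\le e^{\lambda^2/2}$, hence $\mathbb{E}e^{\lambda|d_c|/w_c}\le2e^{\lambda^2/2}$.
Since $W$ is a convex combination of the $|d_c|/w_c$, Jensen's inequality gives $\mathbb{E}e^{\lambda W}\le2e^{\lambda^2/2}$.
By Markov's inequality with $\lambda=t$, we get $\mathbb{P}\{W>t\}\le2e^{-t^2/2}$ for $t>0$.

If $f^*$ is infeasible, then $\hat G(f^*)-G(f^*)>T(\delta)\ge(2Q-1)\sqrt{2\ln(2/\delta)}\sum_cw_c$.
By Eq.~\eqref{eq:tri} this forces $W>\rho\sqrt{2\ln(2/\delta)}$, where $\rho=(2Q-1)/(2Q-2)$.
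Using $\rho^2\ge1+1/Q$, and $2^{-u}\le1-u/2$ on $[0,1]$, we bound the probability of this event by
\[
2(\delta/2)^{1+1/Q}\le\delta\,2^{-1/Q}\le\delta-\delta/(2Q).
\]
Averaging over the conditioning completes the proof.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:5}
We obtained the risk and fairness bounds of G-FERM from a single event, on which the training set and its $KQ$ cells are representative.
We also showed that the tolerance printed in~\cite{odp} must be corrected for a general deviation bound, and may be kept for the usual ones.
Our counterexample has $\delta=2/3$.
We leave open whether the printed tolerance works for every monotone deviation bound when $\delta$ is small.

\end{document}
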